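# How Many Eigenvectors Does a Graph State Space Model Need to Count Cycles?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph State Space Convolution (GSSC) runs in linear time when it keeps a constant number $d$ of Laplacian eigenpairs, but its cycle-counting guarantee is proved using all $n$ of them. We determine how much of the spectrum can be discarded. We consider unattributed graphs, truncations that keep whole eigenspaces, and networks of any depth and width with message passing and selection. Fix $\ell\ge3$, let the degree bound $\Delta$ be large, and suppose that keeping the lowest eigenpairs removes at most a fraction $\rho$ of the squared norm of each node's encoding. Networks with factorized kernels, a class containing GSSC, can count closed $\ell$-walks exactly up to a threshold $\rho=\Theta(\Delta^{-\ell})$. For networks that read kernels entry by entry, the threshold is $\Theta(\Delta^{-\lceil\ell/2\rceil})$. Beyond its threshold, each class has optimal worst-case error $\Theta(\min\{\rho\Delta^\ell,\Delta^{\ell-1}\})$. The same bounds hold for $\ell$-cycles with $\ell\le5$. In particular, GSSC needs $d\ge(1-O(\Delta^{-3}))n$ in the worst case even to detect a triangle. Without a degree bound, discarding the three highest eigenpairs leaves both classes able to count only the connected patterns that message passing already counts. On regular graphs, any two eigenpairs can be discarded without losing the counts of 3-, 4- and 5-cycles.

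## 1 Introduction

Short cycles are among the most useful features of a graph, from rings in molecules to triangles in social networks. Message Passing Neural Networks (MPNNs) cannot count them (Chen et al., 2020). A common remedy is to add kernels built from Laplacian eigenvectors. The resulting gain is well studied when the whole spectrum is available (Zhang et al., 2024; Gai et al., 2025), but the whole spectrum takes quadratic space.

Huang, Miao and Li (2024) proposed Graph State Space Convolution (GSSC) as an efficient alternative. Its kernel is an inner product of $d$-dimensional positional encodings, so a global convolution of width $m$ costs $O(nmd)$. They also state that it counts triangles and, with a selection mechanism, 4-cycles. These two properties concern different values of $d$. The experiments use $d=16$ or $32$, whereas the counting argument expands powers of the adjacency matrix over all $n$ eigenpairs.

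How far can $d$ be reduced while keeping the counting guarantee? Recent lower bounds for truncated encodings (Flora et al., 2026; Bechler-Speicher et al., 2026) do not settle this, because an MPNN separates their hard pairs and every GSSC layer is paired with an MPNN. A lower bound for GSSC has to defeat the spectral kernel, the MPNN and selection together. In this work:

- We find the optimal worst-case error for counting closed $\ell$-walks, and $\ell$-cycles with $\ell\le5$, up to constant factors, for fixed $\ell$ and large degree bound. Triangle detection by GSSC turns out to need encodings of quadratic size even on bounded-degree graphs.
- We measure the cost of factorization. The threshold for exact counting has exponent $\ell$ for factorized kernels and $\lceil\ell/2\rceil$ for kernels read entry by entry. On regular graphs, keeping both ends of the spectrum exactly halves both exponents.
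- We show that, without a degree bound, the lowest $n-3$ eigenpairs do not allow these networks to count any connected pattern beyond those an MPNN counts. On regular graphs the number three is sharp.

| Eigenpairs kept | Factorized (contains GSSC) | Pairwise |
|---|---|---|
| Smallest $\lambda$ | $\Theta(\Delta^{-\ell})$ | $\Theta(\Delta^{-\lceil\ell/2\rceil})$ |
| Largest $\lvert1-\lambda\rvert$, regular graphs | $\Theta(\Delta^{-\ell/2})$ | $\Theta(\Delta^{-\lceil\ell/2\rceil/2})$ |

*Table 1: The largest discarded mass per node that permits exact counting of closed $\ell$-walks, or of $\ell$-cycles for $\ell\le5$, at degree at most $\Delta$.*

## 2 Preliminaries

**Graphs and Truncations.** Graphs are simple, have no isolated nodes, and carry constant input features. Let $A$ and $D$ be the adjacency and degree matrices, let $N=D^{-1/2}AD^{-1/2}$, and let $L=I-N=\sum_\lambda\lambda P_\lambda$, where the $P_\lambda$ are the eigenprojections.

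A *truncation* keeps some whole eigenspaces of $L$, of total dimension $d$. (Splitting an eigenspace would make the kernel depend on the eigensolver.) We write $\Lambda_d$ for the kept eigenvalues with multiplicity, $V_d\in\mathbb R^{n\times d}$ for their orthonormal eigenvectors, $P=V_dV_d^\top$, and $Q=I-P$. A truncation is *low-pass* if it keeps the smallest eigenvalues, as GSSC does. It is *two-sided* if it keeps those with the largest $|1-\lambda|$.

The *discarded mass* at node $u$ is $Q_{uu}=1-\|p_u\|^2$, where $p_u$ is row $u$ of $V_d$. Its average over the nodes is $1-d/n$. On a vertex-transitive graph it equals $1-d/n$ at every node.

**Factorized and Pairwise Networks.** A *kernel* is a fixed expression built by sums and products from two kinds of matrices: filters $\sum_{\lambda\text{ kept}}\phi(\lambda,\Lambda_d)P_\lambda$, and matrices $\operatorname{diag}(x)$ for a channel $x$ of the current node features. Let $K$ denote a finite list of kernels. The two kinds of layer are

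$$\text{factorized:}\quad x_u\leftarrow\psi\big(x_u,\Lambda_d,\{\!\{x_v:v\sim u\}\!\},\{\!\{x_v:v\in\mathcal V\}\!\},K_{uu},(K\mathbf 1)_u\big),\tag{1}$$

$$\text{pairwise:}\quad x_u\leftarrow\psi\big(x_u,\Lambda_d,\{\!\{(x_v,I_{uv},A_{uv},K_{uv}):v\in\mathcal V\}\!\}\big).\tag{2}$$

The functions $\phi$ and $\psi$, the width and the depth are arbitrary. A graph-level output is a function of the multiset of final features. Pairwise networks contain factorized ones. On graphs of any given size, they also contain the eigenspace projection networks of Zhang et al. (2024), restricted to the kept eigenspaces.

**Graph State Space Convolution.** A GSSC block outputs
$$\sum_v\langle z_uW_q,z_vW_k\rangle\odot W_ox_v+\langle z_uW_{sq},z_uW_{sk}\rangle\odot W_sx_u ,$$
where each channel of $z_u$ is $p_u$ reweighted by a permutation-equivariant function of $\Lambda_d$. Equal eigenvalues receive equal weights. Hence each channel, stacked over the nodes, has the form $KV_d$ for a kernel $K$.

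Inner products of two channels are entries of the kernel $KPK'^\top$. Selection multiplies channels on the left by kernels and diagonal feature matrices, which preserves the form $KV_d$. Since $Kx=K\operatorname{diag}(x)\mathbf 1$, GSSC with its MPNN branch and any number of selection steps is a factorized network.

**Notation.** Let $w_\ell(u)=(A^\ell)_{uu}$ count the closed $\ell$-walks at $u$, and let $c_\ell(u)$ count the $\ell$-cycles through $u$. We write $\hom(F,G)$ and $\operatorname{sub}(F,G)$ for homomorphism and subgraph counts. Throughout,
$$\kappa=\ell\ \text{ for factorized networks},\qquad \kappa=\lceil\ell/2\rceil\ \text{ for pairwise networks}.$$
Implied constants depend only on $\ell$.

## 3 The Price of Spectral Truncation

### 3.1 Trading Eigenvectors for Accuracy

For a node-level target $f$ and one of the two network classes, let $\operatorname{err}(f;\Delta,\rho)$ be the infimum, over networks in the class, of the worst-case absolute error. The worst case ranges over graphs of maximum degree at most $\Delta$, their nodes, and their low-pass truncations with $\max_uQ_{uu}\le\rho$.

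The upper bounds come from rounding. Truncation changes an entry of $A^j$ by $O(\rho\Delta^j)$, and the true entry is an integer. A factorized network can round the diagonal of $A^\ell$. A pairwise network can round the entries of $A^{\lceil\ell/2\rceil}$ and $A^{\lfloor\ell/2\rfloor}$ before multiplying them. Our main result says that neither class can do better than this.

**Proposition 3.1.** *Fix $\ell\ge3$. There are constants $C_1,C_2>0$ such that, for all sufficiently large $\Delta$ and all $\rho\in[0,1]$,*
$$\operatorname{err}(w_\ell;\Delta,\rho)=\begin{cases}0&\text{if }\rho\le C_1\Delta^{-\kappa},\\[2pt] \Theta\big(\min\{\rho\Delta^\ell,\Delta^{\ell-1}\}\big)&\text{if }\rho\ge C_2\Delta^{-\kappa}.\end{cases}$$
*The same holds for $c_\ell$ when $\ell\le5$, and the lower bound holds for $c_\ell$ for every $\ell$. The lower bound is witnessed by arbitrarily large pairs of connected vertex-transitive graphs that no network in the class distinguishes. For odd $\ell$, one graph of each pair is bipartite.*

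The hard pairs have three ingredients.

- *A twist.* We arrange $\ell$ slices in a ring and take a twisted and an untwisted double cover. Only walks that go around the ring notice the twist.
- *Rapid mixing.* Each step around the ring resamples one direction of a vector space, and $\kappa$ consecutive steps resample the whole space. The twist then affects the eigenvalues of very few Fourier modes.
- *A spectral shift.* Edges inside the slices move exactly those modes into the discarded part of the spectrum.

**Remark 3.1.** For large $\Delta$, Proposition 3.1 has three consequences.

1. For infinitely many $n$, GSSC needs $d\ge(1-O(\Delta^{-3}))n$ to tell a bipartite graph from one in which every node lies in a triangle. For fixed $\Delta$, its encodings then have $\Omega(n^2)$ entries, although the graphs have $O(n)$ edges.
2. The optimal pairwise error jumps from $0$ to order $\Delta^{\lfloor\ell/2\rfloor}$ while $\rho$ changes by a constant factor.
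3. Once $\rho\ge1/\Delta$, no network in either class beats the constant output $0$ by more than a constant factor in the worst case.

### 3.2 Extensions and Discussions

**Keeping Both Ends of the Spectrum.** The pairs above hide their difference in the highest frequencies. This suggests discarding the middle of the spectrum, where the eigenvalues of $A$ are smallest in absolute value. Doing so halves the exponent, so almost all eigenpairs are still needed.

**Proposition 3.2.** *Fix $\ell\ge3$, and consider regular graphs of degree at most $\Delta$ with two-sided truncations satisfying $\max_uQ_{uu}\le\rho$. There are constants $C_1,C_2>0$ such that, for all sufficiently large $\Delta$, exact computation of $w_\ell$ is possible if $\rho\le C_1\Delta^{-\kappa/2}$ and impossible if $\rho\ge C_2\Delta^{-\kappa/2}$. The same holds for $c_\ell$ when $\ell\le5$. Impossibility holds already on arbitrarily large connected vertex-transitive graphs.*

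**The Role of Selection.** On regular graphs, the estimator of $w_\ell$ that attains the factorized bound is the self term of one GSSC block with filter $(1-\lambda)^\ell$, rescaled and rounded. On these graphs, selection and further depth therefore improve the optimal worst-case error by at most constant factors in the error and the threshold. On irregular graphs, our estimator places degree matrices between filters, which is an operation of the kind that selection provides.

### 3.3 Expressive Power

We now remove the degree bound and consider arbitrary patterns. MPNNs count homomorphisms from trees (Dvořák, 2010; Dell et al., 2018), and they count copies of stars from the degrees. After three eigenpairs are discarded, no other connected pattern can be counted.

**Proposition 3.3** (Three eigenpairs).

*(a) Let $F$ be connected and not a tree. There are arbitrarily large connected vertex-transitive $n$-node graphs $G,G'$ with $\hom(F,G)\ne\hom(F,G')$ that no pairwise network distinguishes under any low-pass truncation with $d\le n-3$. If $F$ is connected and not a star, the same holds with $\operatorname{sub}$ in place of $\hom$.*

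*(b) On regular graphs, under any truncation with $d\ge n-2$, factorized networks compute $c_3,c_4,c_5$, and $w_j$ for every fixed $j$.*

The graphs in (a) have a spectral gap after position $n-3$, so $d=n-3$ is itself a valid truncation.

## 4 Related Works

**Spectral Networks with the Full Spectrum.** Eigenvalues and the diagonals of the adjacency eigenprojections determine the numbers of cycles of length at most five (Cvetković et al., 1997). Zhang et al. (2024) place spectral invariant networks below 3-WL. Gai et al. (2025) characterize the homomorphism counts available from adjacency eigenprojections and show that cycles of length up to seven can be counted. These results, like the counting argument of Huang et al. (2024), use every eigenspace.

**Truncated Encodings.** Two recent papers are closest to this one. Flora et al. (2026) construct graphs that 1-WL distinguishes but the first $\Omega(n)$ eigenprojections do not, and they suggest adding adjacency information such as message passing. Bechler-Speicher et al. (2026) show that a transformer whose tokens keep fewer than $n-1$ Laplacian eigenpairs cannot count triangles. Their two graphs differ by an added edge, so degrees separate them. Our lower bounds hold with message passing included and extend to all connected patterns that MPNNs cannot count. They also come with matching upper bounds in terms of the degree.

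**Graph Constructions.** Our construction combines classical tools. The spectrum of a double cover splits into an unsigned and a signed part (Bilu and Linial, 2006), and hiding a parity twist from local inspection is the idea of Cai et al. (1992). The two-sided construction also uses the inner-product bent function (Rothaus, 1976) and a random set with small Fourier coefficients, as in Alon and Roichman (1994).

## 5 A Worked Example

The smallest pair used for Proposition 3.3 can be checked by hand. Its 96 nodes are the triples $(i,s,g)\in\mathbb Z_3\times\mathbb Z_2\times\mathbb Z_4^2$. Let $H_0,H_1,H_2$ be the subgroups of $\mathbb Z_4^2$ generated by $(1,0)$, $(0,1)$ and $(1,1)$.

In both graphs, join $(i,0,g)$ to $(i,1,g')$ for all $g,g'$. Whenever $g'-g\in H_i$, also join $(i,s,g)$ to $(i+1,s,g')$ in $G_{96}$, and to $(i+1,s+1,g')$ in $G'_{96}$. Both graphs are 24-regular. Eq. (3) below gives their adjacency spectra.

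| | Largest 93 eigenvalues | Smallest 3 | Triangles |
|---|---|---|---|
| $G_{96}$ | $24,\ 12^{(2)},\ 4^{(18)},\ 0^{(54)},\ (-4)^{(18)}$ | $-8,-20,-20$ | 128 |
| $G'_{96}$ | the same | $-12,-12,-24$ | 0 (bipartite) |

*Table 2: A pair that is indistinguishable with 93 of 96 eigenpairs. Superscripts are multiplicities.*

Both discarded triples have sum $-48$ and sum of squares $864$. Their sums of cubes differ by $768=6\cdot128$.

## 6 Conclusion and Limitations

GSSC cannot combine linear-size encodings with a worst-case guarantee for counting cycles. We determined, up to constant factors, how much spectrum is needed to count closed walks and cycles of length at most five, and how much of that need is due to factorization.

The results are worst-case statements, and the constants are not optimized for the small degrees of molecular graphs. They do not cover symmetry-breaking inputs, such as random features or raw eigenvectors, or precomputed walk counts. The upper bounds are for the classes (1) and (2) with unrestricted update functions. For cycles of length at least six, we prove only lower bounds.

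## A Deferred Proofs

### A.1 The Twisted Ring

All three lower bounds use one construction. Its data are:

- an integer $\ell\ge3$;
- a finite abelian group $\Gamma$ with an automorphism $\alpha$ satisfying $\alpha^\ell=\mathrm{id}$;
- a subgroup $H_0\le\Gamma$ of order $h$;
- a set $S_0=-S_0\subseteq(\mathbb Z_2\times\Gamma)\setminus\{0\}$.

Let $\alpha$ act trivially on $\mathbb Z_2$, and put $H_i=\alpha^iH_0$, $S_i=\alpha^iS_0$ and $H=\sum_iH_i$.

For $\varepsilon\in\mathbb Z_2^\ell$, the graph $G_\varepsilon$ has nodes $(i,s,g)\in\mathbb Z_\ell\times\mathbb Z_2\times\Gamma$ and edges
$$(i,s,g)\sim(i,s+s',g+y)\quad\text{for }(s',y)\in S_i,$$
$$(i,s,g)\sim(i+1,s+\varepsilon_i,g+y)\quad\text{for }y\in H_i.$$
It is simple and regular of degree $|S_0|+2h$. The nodes with first coordinate $i$ form *slice* $i$. If $S_0$ generates $\mathbb Z_2\times\Gamma$, then every slice is connected, and so is the graph.

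*Switching* slice $i$ means flipping $s$ on that slice. This is an isomorphism onto the graph in which $\varepsilon_{i-1}$ and $\varepsilon_i$ are flipped. So any two vectors $\varepsilon$ of equal parity give graphs related by switchings.

Translations by $\mathbb Z_2\times\Gamma$ act transitively on each slice. The map $(i,s,g)\mapsto(i+1,s,\alpha g)$ shifts $\varepsilon$ cyclically, and switchings undo the shift. Hence $G_\varepsilon$ is vertex-transitive.

Let $G=G_0$, and let $G'=G_\varepsilon$ with $\sum_i\varepsilon_i=1$. For odd $\ell$ we take $\varepsilon=(1,\dots,1)$. If also $S_0\subseteq\{1\}\times\Gamma$, every edge of $G'$ flips $s$, so $G'$ is bipartite. Primes denote quantities computed in $G'$.

**Lemma A.1.** *For every node $u$, we have $c_\ell(u)-c'_\ell(u)=h^\ell/|H|$ and $w_\ell(u)-w'_\ell(u)=2h^\ell/|H|$.*

*Proof.* Let $J\subsetneq\mathbb Z_\ell$ contain the slice of $u$. It induces a union of paths in the ring. So the subgraphs of $G$ and $G'$ induced on the slices in $J$ are isomorphic by switchings. After switching all slices if necessary, the isomorphism fixes $u$. Thus the two graphs have equally many closed $\ell$-walks at $u$, and equally many $\ell$-cycles through $u$, that meet exactly the slices in $J$.

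A closed $\ell$-walk that meets every slice meets each one once, so it is a cycle going around the ring. Such a cycle must change $s$ by $\sum_i\varepsilon_i$, so $G'$ has none. In $G$, those through $u$ correspond to tuples $(y_i)\in\prod_iH_i$ with $\sum_iy_i=0$. There are $h^\ell/|H|$ such tuples, and each cycle gives two closed walks. ∎

Write a character of $\mathbb Z_2\times\Gamma$ as $\xi(s,g)=\sigma^s\chi(g)$ with $\sigma=\pm1$. For a set $S$, put $\widehat S(\xi)=\sum_{z\in S}\xi(z)$. The functions $(i,s,g)\mapsto a_i\xi(s,g)$, with $a\in\mathbb C^\ell$, form an invariant subspace of the adjacency matrix of $G_\varepsilon$. On it, the matrix acts as the real symmetric *block*
$$B_\xi=\operatorname{diag}\big(\widehat{S_i}(\xi)\big)_{i\in\mathbb Z_\ell}+h\sum_{i:\ \chi\text{ trivial on }H_i}\sigma^{\varepsilon_i}\big(e_ie_{i+1}^\top+e_{i+1}e_i^\top\big).\tag{3}$$
These subspaces give an orthogonal decomposition.

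Call the ring edge $\{i,i+1\}$ *live* for $\xi$ if it occurs in the sum. The off-diagonal part has norm at most $2h$, so every eigenvalue of $B_\xi$ lies within $2h$ of one of its diagonal entries. Call $\xi$ *critical* if $\sigma=-1$ and $\chi$ is trivial on $H$.

**Lemma A.2.** *Suppose that truncations of $G$ and $G'$ both discard exactly the blocks indexed by a set $\mathcal D$ that contains all critical characters. Then the discarded mass is $|\mathcal D|/(2|\Gamma|)$ at every node, and every factorized network assigns one common feature to all nodes of both graphs.*

*If every $\lceil\ell/2\rceil$ cyclically consecutive subgroups $H_i$ generate $H$, the same is true of every pairwise network. Indistinguishability persists if the same further eigenvalues are discarded in both graphs.*

*Proof.* The formula for the mass follows from vertex-transitivity.

Let $\xi$ be noncritical. If $\sigma=1$, then $B_\xi=B'_\xi$. If $\sigma=-1$, some ring edge is not live, so the live edges form a union of paths. Then $B_\xi$ and $B'_\xi$ are conjugate by a diagonal matrix of signs. The graphs have equal degree, so they have the same $\Lambda_d$.

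We induct on the layers. Suppose that all nodes of both graphs have one common feature. Then each kernel equals $aI+\sum_{\lambda\text{ kept}}b_\lambda P_\lambda$, with the same coefficients in both graphs. By transitivity, $(P_\lambda)_{uu}$ is the multiplicity of $\lambda$ divided by $n$. By regularity, $P_\lambda\mathbf 1$ is $\mathbf 1$ for $\lambda=0$ and zero otherwise. All arguments in (1) therefore agree, which proves the factorized case.

For the pairwise case, let $\eta(i,j)\in\mathbb Z_2$ be the sum of $\varepsilon$ along a shortest arc of the ring from $i$ to $j$, with ties broken arbitrarily. Fix a kept eigenvalue $\lambda$. Let $\Pi_\xi$ and $\Pi'_\xi$ be the eigenprojections of $B_\xi$ and $B'_\xi$ for the corresponding adjacency eigenvalue, taken to be zero if it does not occur. We claim that, for $\xi\notin\mathcal D$,
$$(\Pi'_\xi)_{ij}=\sigma^{\eta(i,j)}(\Pi_\xi)_{ij}.\tag{4}$$

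This is immediate for $\sigma=1$. For $\sigma=-1$, the character $\chi$ is nontrivial on $H$. By hypothesis, every live path then has at most $\lceil\ell/2\rceil-1<\ell/2$ edges. If no live path joins $i$ to $j$, both sides of (4) vanish. Otherwise the live path between them is the unique shortest arc, and conjugation by signs multiplies the $(i,j)$ entry by $(-1)^{\eta(i,j)}$. This proves (4).

For $u=(i,s,g)$ and $v=(j,t,g')$, Fourier inversion gives
$$(P_\lambda)_{uv}=\frac1{2|\Gamma|}\sum_{\xi\notin\mathcal D}\sigma^{s+t}\chi(g-g')(\Pi_\xi)_{ij}.$$
Define the bijection $\pi_u(j,t,g')=(j,t+\eta(i,j),g')$. By (4), $(P'_\lambda)_{u,\pi_u(v)}=(P_\lambda)_{uv}$ for every kept $\lambda$. Moreover, $\pi_u$ fixes slice $i$ and maps the neighbors of $u$ in $G$ onto its neighbors in $G'$. So the multiset in (2) is the same at $u$ in both graphs. By transitivity it does not depend on $u$, which completes the induction.

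Both arguments apply unchanged to any common subset of the kept eigenvalues. ∎

### A.2 Proof of Proposition 3.1

**Upper bounds for closed walks.** After one layer has computed the degrees, $\tilde A=D^{1/2}NPD^{1/2}$ is a kernel. Let $M$ be a product of $j$ factors from $\{A,D\}$, and obtain the kernel $\tilde M$ by replacing each $A$ with $\tilde A$. We claim that
$$|M_{uv}-\tilde M_{uv}|\le2^j\rho\Delta^j\quad\text{for all }u,v.\tag{5}$$

Put $E=A-\tilde A=D^{1/2}QNQD^{1/2}$. Each of $A,D,E$ has operator norm at most $\Delta$. Expanding $\tilde A=A-E$ writes $M-\tilde M$ as a signed sum of fewer than $2^j$ products that contain $E$. By locating its first and last $E$, we can write each product as
$$X^\top D^{1/2}Q\,M_0\,QD^{1/2}Y,$$
where $X$ and $Y$ are products of $a$ and $b$ factors from $\{A,D\}$, and $\|M_0\|\le\Delta^{j-a-b-1}$.

Since $\|Qe_w\|_2^2=Q_{ww}\le\rho$, every vector $y$ satisfies $\|Qy\|_2\le\sqrt\rho\,\|y\|_1$. The column sums of $A$ and $D$ are at most $\Delta$, so
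$$\|QD^{1/2}Xe_u\|_2\le\sqrt\rho\,\Delta^{a+1/2},\qquad\|QD^{1/2}Ye_v\|_2\le\sqrt\rho\,\Delta^{b+1/2}.$$
Each product therefore has $(u,v)$ entry at most $\rho\Delta^j$ in absolute value, which proves (5).

The output $(\tilde A^\ell)_{uu}$ has error at most $2^\ell\rho\Delta^\ell$, and the output $0$ has error at most $\Delta^{\ell-1}$. Both are available to factorized networks.

If $2^\kappa\rho\Delta^\kappa<1/2$, rounding $\tilde M_{uv}$ recovers $M_{uv}$ for all $j\le\kappa$. A factorized network then obtains $w_\ell(u)$ by rounding $(\tilde A^\ell)_{uu}$. A pairwise network obtains it as $\sum_v(A^{\lceil\ell/2\rceil})_{uv}(A^{\lfloor\ell/2\rfloor})_{uv}$.

**Upper bounds for cycles.** Let $\delta$ be the vector of degrees. Then
$$\begin{aligned}
2c_3(u)&=w_3(u),\\
2c_4(u)&=w_4(u)-\delta_u^2-(A\delta)_u+\delta_u,\\
2c_5(u)&=w_5(u)-2\delta_uw_3(u)-(Aw_3)_u-2(ADA^2)_{uu}+5w_3(u).
\end{aligned}\tag{6}$$
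These standard identities follow by inclusion–exclusion over the events $v_i=v_{i+2}$ in a closed walk. For length five there are five events. Exactly five pairs of them are compatible, each such pair accounts for $w_3(u)$ walks, and no three are compatible.

By (5), a factorized network estimates every term in the formula for $c_\ell$ within $O(\rho\Delta^\ell)$, and recovers it exactly below the factorized threshold. Below the pairwise threshold, a pairwise network has $w_\ell$ and every entry of $A^2$ exactly, and these give the remaining terms. Finally, $c_\ell(u)\le\Delta^{\ell-1}$.

**A mixing vector space.** Fix a power of two $q_0\ge\max\{16,\ell+4\}$ such that $X^\ell-1$ splits over $\mathbb F_{q_0}$. Let $f$ be a divisor of $X^\ell-1$ of degree $\kappa$. For $q\in\{q_0,q_0^2,\dots\}$, put
$$U=\mathbb F_q[X]/(f),\qquad U_0=\mathbb F_q\cdot1,$$
and let $\alpha$ be multiplication by $X$. Then $\alpha^\ell=\mathrm{id}$. The elements $1,X,\dots,X^{\kappa-1}$ form a basis and $\alpha$ is invertible, so any $\kappa$ consecutive lines $\alpha^iU_0$ span $U$.

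**The hard pair.** Using Vandermonde vectors, choose $\kappa+4$ lines through the origin of $U$ such that any $\kappa$ of them span $U$. Let $\Omega$ be their union with $0$ removed, and let $\omega=|\Omega|=(\kappa+4)(q-1)$.

A line contributes $q-1$ to $\widehat\Omega(\chi)$ if $\chi$ is trivial on it, and $-1$ otherwise. A nontrivial $\chi$ is trivial on at most $\kappa-1$ of the lines. Hence
$$\widehat\Omega(\chi)\ge-(\kappa+4)\ \text{ for all }\chi,\qquad\widehat\Omega(\chi)\le\omega-5q\ \text{ for nontrivial }\chi.$$

For $b\ge1$ and $k\ge3$, take
$$\Gamma=U\times\mathbb Z_b\times\mathbb Z_k,\qquad H_0=U_0\times\mathbb Z_b\times\{0\},$$
$$S_0=\{1\}\times\Big(\big(\Omega\times\mathbb Z_b\times\{0\}\big)\cup\big(\{0\}\times\mathbb Z_b\times\{\pm1\}\big)\Big),$$
with $\alpha$ acting only on $U$. Then $h=qb$ and $|H|=q^\kappa b$, and any $\kappa$ consecutive $H_i$ generate $H$. The degree is $b(\omega+2+2q)\le(\kappa+6)h$.

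Each line contains three nonzero elements with sum zero, so the subgroup generated by $S_0$ contains $(1,0)$. It follows that $S_0$ generates $\mathbb Z_2\times\Gamma$, and both graphs are connected. For odd $\ell$, the graph $G'$ is bipartite.

**Locating the critical blocks.** In a critical block, every diagonal entry is at most $-b(\omega-2)$. In any other block, every diagonal entry is

- equal to $0$, if $\chi$ is nontrivial on $\mathbb Z_b$;
- otherwise at least $-b(\kappa+6)$, if $\sigma=1$;
- otherwise at least $-b(\omega-5q+2)$, since then $\sigma=-1$ and $\chi$ is nontrivial on $U$.

Each of these bounds exceeds $-b(\omega-2)$ by more than $4qb=4h$. Indeed, $5q-4>4q$, and
$$\omega-\kappa-8=(\kappa+4)(q-2)-4\ge6q-16>4q.$$
So in both graphs, all eigenvalues of the critical blocks lie strictly below all other adjacency eigenvalues. Discarding exactly these $k$ blocks is a low-pass truncation.

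By Lemma A.2, no network in the class distinguishes the pair. Lemmas A.1 and A.2 also give
$$Q_{uu}=\frac1{2q^{\kappa-1}h},\qquad c_\ell(u)-c'_\ell(u)=\frac{h^{\ell-1}}{q^{\kappa-1}}.\tag{7}$$

**Choosing the parameters.** Put $T=\Delta/(2\kappa+12)$. Assume that $T\ge q_0$ and $\rho\ge q_0^{\kappa-1}T^{-\kappa}$; the second condition fixes $C_2$. Let $q$ be the smallest admissible value with $q^{\kappa-1}\ge1/(\rho T)$. Then
$$q^{\kappa-1}\le q_0^{\kappa-1}\max\{1,1/(\rho T)\}\le T^{\kappa-1},$$
so $q\le T$.

Taking $b=\lceil T/q\rceil$ gives $T\le h\le2T$. The degree is then at most $\Delta$. By (7), the discarded mass is at most $\rho$, and
$$c_\ell(u)-c'_\ell(u)\ge q_0^{1-\kappa}\min\{\rho T^\ell,T^{\ell-1}\}.$$
The gap in $w_\ell$ is twice the gap in $c_\ell$. A network gives the same output on both graphs, so on one of them it errs by at least half the gap. Since $k$ is arbitrary, the graphs can be arbitrarily large. ∎

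### A.3 Proof of Proposition 3.2

**Upper bound.** Assume $\rho\le1/2$, and let $\theta$ be the largest absolute value of a discarded adjacency eigenvalue, or $0$ if there is none. Every kept adjacency eigenvalue has absolute value at least $\theta$. Hence
$$\Delta\ge(A^2)_{uu}\ge\theta^2P_{uu}\ge\theta^2/2.$$
On a regular graph, $A^j-\tilde A^j=QA^jQ$. Its entries are at most $\rho\theta^j\le\rho(2\Delta)^{j/2}$ in absolute value. If $\rho(2\Delta)^{\kappa/2}<1/2$, the rounding procedures of Section A.2 are therefore exact. This includes (6), because $D$ is now a scalar matrix.

**A set with flat Fourier transform.** Take $U,U_0,\alpha$ as in Section A.2, with $q=2^a$ large. For $k\ge3$, let
$$\Gamma=U\times\mathbb F_2^9\times\mathbb Z_k,\qquad H_0=U_0,$$
with $\alpha$ acting only on $U$. We identify each factor with its subgroup of $\mathbb Z_2\times\Gamma$. Thus $h=q$ and $H=U$.

Fix a two-dimensional $\mathbb F_q$-subspace $U_*\subseteq U$. The subgroup $W=\mathbb Z_2\times U_*\times\mathbb F_2^9$ has dimension $2a+10$ over $\mathbb F_2$. Choose linear coordinates $(y,y')\in\mathbb F_2^{a+5}\times\mathbb F_2^{a+5}$ on $W$ such that the first ten coordinates of $y$ are the $\mathbb Z_2\times\mathbb F_2^9$ component. Then $U_*$ is the subspace on which these ten coordinates vanish.

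Let $R=\{(y,y')\in W:y\cdot y'=1\}$. If $\xi$ restricts on $W$ to $(-1)^{\beta\cdot y+\beta'\cdot y'}$, summing first over $y'$ gives
$$\widehat R(\xi)=\tfrac12\sum_W\xi\cdot\big(1-(-1)^{y\cdot y'}\big)=512q^2\,\mathbf 1[\beta=\beta'=0]-16q\,(-1)^{\beta\cdot\beta'}.\tag{8}$$

**A correction set.** We next find $Z\subseteq U^\circ:=U\setminus(R\cup\{0\})$ such that
$$|Z|=16q,\qquad|\widehat Z(\chi)|\le8q\ \text{ for every nontrivial character }\chi\text{ of }U.\tag{9}$$
For any character $\chi$ of $U$,
$$2\sum_{U\cap R}\chi=\sum_{U_*}\chi-\sum_{U_*}(-1)^{y\cdot y'}\chi .$$
The last sum has absolute value at most $32q$, because its inner sum over $y'$ vanishes for all but at most one $y$. Taking $\chi$ trivial shows that $|U^\circ|\ge|U|/3$ for large $q$.

For nontrivial $\chi$, the sum $\sum_{U_*}\chi$ is zero if $\kappa=2$, and has absolute value at most $q^2\le|U|/q$ if $\kappa\ge3$. Since $\sum_U\chi=0$, the mean of $\chi$ over $U^\circ$ is $O(1/q)$. For large $q$ it is at most $1/4$ in absolute value.

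Choose $Z$ uniformly among the subsets of $U^\circ$ of size $16q$. Characters of $U$ take values $\pm1$. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), the mean of $\chi$ over $Z$ differs from its mean over $U^\circ$ by at least $1/4$ with probability at most $2e^{-q/2}$. There are $q^\kappa$ characters, so a union bound gives (9) for large $q$.

**The hard pair.** Let $S_0=R\cup Z\cup\{\pm e\}$, where $e$ generates $\mathbb Z_k$. This is a disjoint union. It is symmetric because the elements of $R\cup Z$ have order two. The degree is $512q^2+2+2q\le513q^2$.

A character trivial on $S_0$ is trivial on $U$ by (9), on $W$ by (8), and on $\mathbb Z_k$. So $S_0$ generates the group, and both graphs are connected.

Let $\mathcal D$ consist of the characters that are trivial on $U$ and nontrivial on $\mathbb Z_2\times\mathbb F_2^9$. It contains every critical character. There are three cases.

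- If $\xi\in\mathcal D$, then $\beta'=0$ and $\beta\ne0$, so $\widehat R(\xi)+\widehat Z(\xi)=-16q+16q=0$.
- If $\xi$ is trivial on both $U$ and $\mathbb Z_2\times\mathbb F_2^9$, this sum is $512q^2$.
- If $\xi$ is nontrivial on $U$, this sum has absolute value at least $16q-8q=8q$.

The cases are invariant under $\alpha$, and $\{\pm e\}$ contributes at most $2$ in absolute value. By (3), the blocks in $\mathcal D$ have eigenvalues of absolute value at most $2q+2$. All other eigenvalues have absolute value at least $6q-2$.

Discarding $\mathcal D$ is thus a two-sided truncation of both graphs, with mass at most $1/|U|=q^{-\kappa}$. By Lemma A.2 the graphs are indistinguishable, while by Lemma A.1 their values of $w_\ell$ and of $c_\ell$ differ. The largest admissible $q$ with $513q^2\le\Delta$ gives mass $O(\Delta^{-\kappa/2})$, and $k$ is arbitrary. ∎

### A.4 Proof of Proposition 3.3

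**The hard pairs.** Take $\ell=3$ and $b=rt$ for positive integers $r,t$. Let
$$\Gamma=\mathbb Z_4^2\times\mathbb Z_b,\qquad\alpha(g_1,g_2,z)=(-g_2,\,g_1-g_2,\,z),\qquad H_0=\mathbb Z_4\times\{0\}\times\mathbb Z_b,$$
$$S_0=(\{1\}\times\Gamma)\cup\{(0,(0,0,z)):z\in r\mathbb Z_b,\ z\ne0\}.$$
Then $\alpha^3=\mathrm{id}$, $h=4b$, any two of the $H_i$ generate $\Gamma$, and both graphs are connected. There is exactly one critical character. The blocks (3) are as follows.

- The critical block has diagonal $-16b+t-1$, so its eigenvalues are at most $-8b+t-1\le-7b-1$.
- The block of the trivial character has diagonal $16b+t-1$, so its eigenvalues are positive.
- Every other block has diagonal entries in $\{t-1,-1\}$ and at most one live edge, so its eigenvalues are at least $-4b-1$.

The low-pass truncation with $d=n-3$ therefore discards exactly the critical block. By Lemma A.2, no pairwise network distinguishes $G$ from $G'$ under any low-pass truncation with $d\le n-3$.

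**Homomorphism counts.** For $r=t=1$, the graphs are $G_{96}$ and $G'_{96}$ from Section 5. By Lemma A.1,
$$\hom(K_3,G_{96})-\hom(K_3,G'_{96})=96\cdot8=768.$$
In general, $G$ arises from $G_{96}$ by replacing each node with $r$ disjoint copies of $K_t$ and each edge with a complete bipartite graph. The graph $G'$ arises from $G'_{96}$ in the same way.

Given a homomorphism $F\to G$, consider the edges of $F$ whose two ends lie over the same node of $G_{96}$. Their components partition $V(F)$ into connected sets. Grouping homomorphisms by this partition gives
$$\hom(F,G)=\sum_\pi r^{|\pi|}\,\hom(F/\pi,G_{96})\prod_{C\in\pi}\operatorname{chr}(F[C],t).$$
Here $\pi$ ranges over partitions into connected sets, $F/\pi$ is the simple graph obtained by contracting them, and $\operatorname{chr}$ is the chromatic polynomial. The same formula holds for $G'$. Hence $\Phi_F(r,t)=\hom(F,G)-\hom(F,G')$ is a polynomial.

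Regular graphs of equal order and degree have equal homomorphism counts from trees. In particular, $\Phi_F=0$ when $F$ is a tree. For connected $F$, a contraction with three nodes is a path or a triangle. The coefficient of $r^3$ in $\Phi_F$ is therefore
$$768\sum_{\pi:\ F/\pi=K_3}\ \prod_{C\in\pi}\operatorname{chr}(F[C],t).\tag{10}$$

If $F$ has a cycle, this sum is nonempty: split the cycle into three arcs and grow them into connected sets covering $V(F)$. Each product in (10) is monic of degree $|V(F)|$ in $t$. So (10) has degree $|V(F)|$ and a positive leading coefficient. Fix a positive integer $t$ at which it is nonzero. Then $\Phi_F(r,t)\ne0$ for all large $r$.

**Subgraph counts.** Möbius inversion (Lovász, 2012, Section 5.2) gives
$$|\operatorname{Aut}F|\cdot\big(\operatorname{sub}(F,G)-\operatorname{sub}(F,G')\big)=\sum_\tau\mu_\tau\,\Phi_{F/\tau}(r,t).\tag{11}$$
Here $\tau$ ranges over partitions of $V(F)$ into independent sets, $F/\tau$ is the simple quotient, and $\mu_\tau=\prod_{C\in\tau}(-1)^{|C|-1}(|C|-1)!$. The sign of $\mu_\tau$ is $(-1)^{|V(F)|-|\tau|}$.

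All these quotients are connected. If $F$ is not a star, at least one has a cycle. Indeed, either $F$ has a cycle itself, or it is a tree containing a three-edge path, whose ends can be identified.

Let $p$ be the largest number of nodes in a quotient with a cycle. By (10), only quotients with a cycle and exactly $p$ nodes contribute to the coefficient of $r^3t^p$ in (11). Their contributions are nonzero and have the same sign. So (11) is nonzero for some fixed $t$ and all large $r$. This proves (a).

**Recovering two eigenpairs.** Let the graph be $\delta$-regular, with $d\ge n-2$. There are at most two discarded adjacency eigenvalues. They are determined by $n$, $\delta$ and $\Lambda_d$ through $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=n\delta$.

The update function can therefore compute $a_0,a_1$ such that $\theta^j=a_0+a_1\theta$ at each discarded eigenvalue $\theta$. Then
$$A^j=\tilde A^j+a_0(I-P)+a_1(A-\tilde A).$$
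Taking the diagonal gives
$$w_j(u)=(\tilde A^j)_{uu}+a_0(1-P_{uu})-a_1\tilde A_{uu},$$
which a factorized layer computes. The counts $c_3,c_4,c_5$ follow from (6) with $ADA^2=\delta A^3$. This proves (b). ∎
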